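# Variance-Reduced ADMM under an Error Bound: The Worst-Case Almost Sure Rate Is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic ADMM with SVRG, SPIDER or hybrid SARAH–SVRG gradients, for nonconvex finite sums that satisfy a range condition and the Luo–Tseng error bound conditions. With exact gradients these conditions give linear convergence. The variance of these estimators vanishes, so one expects a linear rate for them too. We show that this fails, even path by path.

Let $\eta$ be the stepsize, $q$ the epoch length, $M$ the batch size and $L$ the smoothness constant. Suppose that $\eta L\le1$ and that $q\eta L$ exceeds an absolute constant. For every $M$ and every dual stepsize in $(0,2)$, we construct a semialgebraic problem with a global error bound on which, from suitable starting points and with probability arbitrarily close to one, the squared residual stays above a multiple of $k^{-\gamma}$ at every iteration $k\ge1$. Conversely, if the penalty and the batch are large enough and the augmented Lagrangian is bounded below along the run, the best residual almost surely decays at least polynomially, with an exponent independent of the problem.

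For SPIDER-ADMM with $\nu=q\eta^2L^2/M\le1/32$, the two bounds match. The worst-case exponent is $\Theta(1/\nu)$ for mean-square smooth components. For individually smooth components it lies between $ce^{c/\nu}$ and $e^{C/\nu}$, with absolute constants $c$ and $C$.

## I. Introduction

Many learning models combine a large sum of losses with a regularizer through a linear constraint. We consider
$$
\min_{x,y}\ F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f=\frac1N\sum_{i=1}^Nf_i,\tag{1}
$$
where the $f_i$ are smooth, $g$ is locally Lipschitz, and neither needs to be convex. Stochastic ADMM treats $f$ and $g$ separately and replaces $\nabla f$ by a sampled estimate.

### A. Motivation and Related Work

Zeng, Bai, Wang and Wang [1] analyze a framework for (1) that allows any dual stepsize $s\in(0,2)$. They obtain an $\mathcal O(1/T)$ rate in general. Under the error bound conditions of Luo and Tseng [3], their Theorem 2 bounds the expected potential gap by a geometric term plus $\mathcal O(\sigma^2/M)$, where $\sigma^2/M$ is the gradient variance. This extends the deterministic linear rate of [2].

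They treat SVRG-ADMM [4] and SPIDER-ADMM [5] as the case $\sigma^2/M\to0$, and they explain their experiments by the linear rate that this suggests. We ask how far variance reduction really improves the noise term. Three lines of work bear on the question.

- **Global conditions.** Variance-reduced methods converge linearly under the Polyak–Łojasiewicz (PL) inequality [7], and sharp results exist under global Kurdyka–Łojasiewicz (KL) inequalities [8]. These conditions exclude saddle points. The Luo–Tseng conditions allow them.
- **Local conditions.** Linear rates at KL exponent $1/2$ are stated in [9] and, for ADMM, in [10, Remark 3.5]. Those papers mainly use SAGA and randomly restarted SARAH, which we do not treat. Fest, Repetti and Chouzenoux [11, Proposition 3.7] obtain a KL inequality along random trajectories, assuming that the Lyapunov function eventually stays above its limit. Trajectories that drop below a critical level also appear in the analysis of SGD in [12].
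- **Counterexamples.** Sampling noise can attract SGD to local maxima [13]. Nonsmooth stochastic methods with vanishing steps can fail to converge [14], or can converge to nonminimizers [15]. These examples do not concern the rate of variance-reduced methods.

**Table I.** Rates under growth conditions. The last two rows are worst-case rates for the best residual in $K$ iterations, under the hypotheses of Corollary 1.

| Work | Condition | Gradient | Rate |
|---|---|---|---|
| [7] | global PL | SVRG, SAGA | linear in expectation |
| [2] | error bound | exact | linear |
| [1] | error bound | variance $\sigma^2/M$ | stated as linear $+\,\mathcal O(\sigma^2/M)$ |
| This paper | error bound | SPIDER, mean-square smooth | $K^{-\gamma}$ a.s., $\gamma=\Theta(1/\nu)$ |
| This paper | error bound | SPIDER, individually smooth | $K^{-\gamma}$ a.s., $ce^{c/\nu}\le\gamma\le e^{C/\nu}$ |

### B. Contributions

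We answer two questions.

- *Does an error bound make almost every trajectory of variance-reduced ADMM converge linearly, at least with random constants?*
- *If it does not, what is the best almost sure rate, and how does it depend on the batch size?*

**A polynomial lower bound on most trajectories.** If $\eta L\le1$ and $q\eta L$ is at least an absolute constant, no batch size guarantees a linear rate (Theorem 2). For given method parameters, one fixed semialgebraic problem works for all iterations. For the usual SPIDER parameters, the exponent is bounded independently of $N$.

**A matching upper bound.** For a large enough penalty and batch, we prove an almost sure rate whose exponent does not depend on the dimension, the regularizer or the error bound constant (Theorem 1). For SPIDER-ADMM this matches the lower bound up to absolute constants. For SVRG and hybrid gradients it matches in the dependence on $M$ (Corollary 1).

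The lower bound uses exponential growth interrupted by random resets, a known source of power laws [16]. We show that the sampling noise of these estimators can produce such resets, and that the resets can trap the method forever.

### C. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $t_+=\max\{t,0\}$, and $\partial$ for the Clarke subdifferential. The smallest positive eigenvalue of $A^\top A$ is $\sigma_A$. The $\sigma$-field $\mathcal F_k$ is generated by the samples drawn before iteration $k$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## II. Preliminaries

For $w=(x,y,\lambda)$ and $\beta>0$, let
$$
\mathcal L_\beta(w)=F(x,y)-\lambda^\top(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .
$$
Let $\Omega^*=\{w:0\in\partial\mathcal L_\beta(w)\}$ be the stationary set. As in [1], we measure an iterate $w^k$ by
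$$
R_k=\operatorname{dist}^2\big(0,\partial\mathcal L_\beta(w^k)\big).
$$

**Assumption 1.**

(a) The components are *mean-square smooth*: $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

(b) $A\ne0$ and $\operatorname{Range}(B)\cup\{b\}\subseteq\operatorname{Range}(A)$.

(c) The $y$-subproblems below have solutions, chosen by a deterministic rule, and $\inf_k\mathbb E\mathcal L_\beta(w^k)>-\infty$.

We call the components *individually smooth* if every $\nabla f_i$ is $L$-Lipschitz. This implies (a).

**Assumption 2** (the error bound conditions of [1])**.**

(a) For every level $\xi$ there are $\epsilon,\tau>0$ such that $\operatorname{dist}(w,\Omega^*)\le\tau\operatorname{dist}(0,\partial\mathcal L_\beta(w))$ whenever $\mathcal L_\beta(w)\le\xi$ and $\operatorname{dist}(0,\partial\mathcal L_\beta(w))\le\epsilon$.

(b) $\Omega^*\neq\emptyset$, and stationary points with different values of $F$ are at least a fixed positive distance apart.

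(c) There is $\mu_g$ such that $g(y')\ge g(y)+\langle v,y'-y\rangle-\mu_g\|y'-y\|^2$ for all $v\in\partial g(y)$, whenever $y$ and $y'$ are within a fixed positive distance of each other and of the $y$-projection of $\Omega^*$.

## III. Variance-Reduced Stochastic ADMM

### A. The Gradient Estimator

Fix integers $q,M\ge1$ and a weight $\alpha\in[0,1]$. Multiples of $q$ are *checkpoints*, and the $q$ iterations starting at a checkpoint form an *epoch*. Put $\tilde x^k=x^{q\lfloor k/q\rfloor}$.

At a checkpoint, set $v^k=\nabla f(x^k)$. Otherwise draw two batches $I_k,J_k$, each of $M$ independent uniform indices, and set
$$
\begin{aligned}
v^k={}&\alpha\big[v^{k-1}+\nabla f_{I_k}(x^k)-\nabla f_{I_k}(x^{k-1})\big]\\
&+(1-\alpha)\big[\nabla f(\tilde x^k)+\nabla f_{J_k}(x^k)-\nabla f_{J_k}(\tilde x^k)\big],
\end{aligned}\tag{2}
$$
where $f_I$ is the average over the batch $I$. This is the hybrid estimator of [6] with SVRG as its unbiased part. It is SVRG for $\alpha=0$ and SPIDER (SARAH) for $\alpha=1$.

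The error $e^k=v^k-\nabla f(x^k)$ vanishes at checkpoints. At other iterations,
$$
e^k=\alpha e^{k-1}+m_k,\qquad\mathbb E[m_k\mid\mathcal F_k]=0.\tag{3}
$$
We set $m_k=0$ at checkpoints.

### B. The Update Rules of $y$, $x$ and $\lambda$

Given $\eta,\rho>0$, $s\in(0,2)$ and a deterministic $w^0$, the method is
$$
\begin{aligned}
y^{k+1}&\in\arg\min_y\ \mathcal L_\beta(x^k,y,\lambda^k)+\tfrac\rho2\|y-y^k\|^2,\\
x^{k+1}&=\arg\min_x\ \langle v^k,x\rangle+\tfrac\beta2\|Ax+By^{k+1}-b-\lambda^k/\beta\|^2+\tfrac1{2\eta}\|x-x^k\|^2,\\
\lambda^{k+1}&=\lambda^k-s\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{4}
$$
This is Algorithm 1 of [1] with scalar proximal matrices and the estimator (2). Write $d_x^k=x^{k+1}-x^k$, and define $d_y^k$ and $d_\lambda^k$ likewise.

Put $\psi_1=s^2/(1-|1-s|)^2$ and $\psi_2=|1-s|/(1-|1-s|)$. We use the parameter condition
$$
\eta L\le1,\qquad\beta\sigma_A\ge\frac{320\,\psi_1}{s\eta},\tag{5}
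$$
and the two noise levels
$$
\nu=\frac{q\eta^2L^2}M,\qquad\bar\nu=\big(1+(1-\alpha)q\big)\nu .
$$
They coincide for SPIDER.

## IV. Convergence Analysis

### A. Descent and Noise

Following [1, 2], define the potential
$$
\mathcal P_k=\mathcal L_\beta(w^k)+\frac{\|d_x^{k-1}\|^2}{10\eta}+\frac{\eta\|e^{k-1}\|^2}{40}+\frac{2\psi_2}{s\beta\sigma_A}\|A^\top d_\lambda^{k-1}\|^2 .
$$
Define also
$$
S_k=\frac{\|d_x^k\|^2}{8\eta}+\frac\rho2\|d_y^k\|^2+\frac{\|d_\lambda^k\|^2}{s\beta},\qquad\mathcal E_k=2\eta\|e^k\|^2 .
$$

**Lemma 1.** *Under Assumption 1 and (5), every trajectory satisfies $\mathcal P_{k+1}\le\mathcal P_k-S_k+\mathcal E_k$ for $k\ge1$.*

Let $\mathbf m_t$ be the sequence whose $k$-th entry is $\alpha^{k-t}m_t$ if $k\ge t$ lies in the epoch of $t$, and zero otherwise. We give sequences the $\ell_2$ norm. By (3), $(e^k)_k=\sum_t\mathbf m_t$. An interval $\mathcal T$ of iterations *passes at level $r$* if
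$$
2\eta\Big\|\sum_{t\in\mathcal T}\mathbf m_t\Big\|^2\le\frac r{128}.
$$
Set
$$
p=2^{11}\bar\nu\quad\text{or, for individually smooth components,}\quad p=2\exp(-2^{-14}/\bar\nu).\tag{6}
$$

**Lemma 2.** *Let Assumption 1 hold.*

*(i) Over each epoch, $\sum_k\mathbb E\mathcal E_k\le16\bar\nu\sum_k\mathbb ES_k$.*

*(ii) Let $t_1\le t_2$ be bounded stopping times. Let a checkpoint $k_0\le t_1$ and a number $r>0$ be $\mathcal F_{t_1}$-measurable. Suppose that $\sum_{k_0\le i<t}S_i\le r$ for all $t\in[t_1,t_2)$. Then, given $\mathcal F_{t_1}$, the interval $[t_1,t_2)$ passes at level $r$ with probability at least $1-p$.*

### B. The Almost Sure Rate

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (5) hold, and that $\bar\nu\le1/32$. The following hold almost surely.*

*(i) $\sum_kR_k<\infty$, and with $p$ as in (6),*
$$
\min_{k\le K}R_k\le K^{-1/(12p)}\quad\text{for all sufficiently large }K .
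$$

*(ii) If the components are individually smooth and $q\eta L\le1/12$, then $R_k\to0$ R-linearly.*

Part (ii) is the classical deterministic argument, because in that regime every epoch descends. We include it to show that the hypothesis on $q\eta L$ in the next section is needed. All proofs are in Section VII.

## V. A Worst-Case Instance

### A. The Lower Bound

**Theorem 2.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $\eta L\le1$ and $q\eta L\ge C_0$, and let $M,\alpha,s,\beta,\rho$ be arbitrary. In each of the two cases*

*(I) $N\ge4$ is prescribed, the components are individually smooth, and $\gamma\le\exp(C(1+1/\nu))$,*

*(II) $N\le CqM(1+1/\nu)$, the components are mean-square smooth, and $\gamma\le C(1+1/\nu)$,*

*there are an exponent $\gamma$ and a problem (1) on $\mathbb R^5\times\mathbb R$ for which the following hold.*

*(a) The data are semialgebraic, $g$ is convex, and the gradient variance is bounded. Condition (5) and Assumption 2 hold, and the error bound is global.*

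*(b) For each $\epsilon>0$ there is a nonempty open subset $\mathcal O$ of $\ker A$ such that, for $x^0\in\mathcal O$ and $y^0=\lambda^0=0$, Assumption 1 holds and, with probability at least $1-\epsilon$,*
$$
R_k\ge cR_0\,(1+k/q)^{-\gamma}>0\qquad\text{for all }k\ge0 .\tag{7}
$$
*On the same event, $w^k$ converges to a stationary point that is not a local minimizer.*

**Definition 1.** Fix $L$ and the parameters of the method. Let $\gamma_{\rm ms}$ be the supremum of all $\gamma$ such that $\min_{k\le K}R_k=\mathcal O(K^{-\gamma})$ almost surely, for every problem and starting point satisfying Assumptions 1 and 2 and (5). The dimension and $N$ are arbitrary, and the implied constant may be random. Define $\gamma_{\rm ind}$ in the same way for individually smooth components.

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *If $\eta L\le1$, $q\eta L\ge C_0$ and $\bar\nu\le1/32$, then for every $s\in(0,2)$,*
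$$
\frac c{\bar\nu}\le\gamma_{\rm ms}\le\frac C\nu,\qquad c\,e^{c/\bar\nu}\le\gamma_{\rm ind}\le e^{C/\nu}.
$$
*For SPIDER-ADMM, $\bar\nu=\nu$. For any fixed $\alpha,q,\eta,L$ as above, $\gamma_{\rm ms}=\Theta(M)$ and $\log\gamma_{\rm ind}=\Theta(M)$ as $M\to\infty$.*

**Remark 1.** The experiments in [1] run SPIDER-ADMM with $\eta=1/(2L)$ and $M=\lceil\sqrt N\rceil$. With the usual epoch length $q=M$, this gives $\nu=1/4$. For all large $N$, Theorem 2(I) then gives (7) with $\gamma$ bounded by an absolute constant. Reaching $R_k\le\varepsilon R_0$ takes at least $(c/\varepsilon)^{1/\gamma}-1$ epochs. Our constants are large, and we have not tried to optimize them.

### B. The Construction

Write $x=(u,z,x_5)$ with $u,z\in\mathbb R^2$. In the $u$-plane, the origin attracts the half-plane $u_1<0$ and repels the half-plane $u_1>0$. A small push of size $\omega(z)$ carries the iterate from the first half-plane into the second, and sampling noise occasionally throws it back. The variable $z$ lowers $\omega$ at a polynomial rate, fast enough to keep the total probability of escape small.

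**The push.** Fix a rational $\delta\in(0,1/10]$ and define
$$
\varrho(z_1)=\int_0^{(z_1)_+^{1+\delta}}\min\{1,(\tfrac32-4r)_+\}\,dr,\qquad
\chi(t)=\begin{cases}\sqrt{1+t^2},&|t|\le1,\\ |t|\,(3-|t|)_+/\sqrt2,&|t|\ge1.\end{cases}
$$
Let $\omega(z)=\varrho(z_1)\,\chi(z_2/\varrho(z_1))$ for $z_1>0$, and $\omega(z)=0$ otherwise. Then $0\le\omega\le2\varrho\le\frac12$.

**The objective.** Fix a nonincreasing, piecewise quadratic $C^1$ function $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$
H(t,\omega)=\frac18\int_t^2\min\big\{\max\{|r|,\omega\},\,2-r\big\}\,dr+\frac12\theta(t)\omega^2,
$$
$$
\phi(u,z)=H(u_1,\omega(z))+\tfrac12u_2^2,\qquad f=\frac\phi{q\eta}.
$$

**Lemma 3.** *The function $\phi$ is nonnegative and semialgebraic, and $\nabla\phi$ is $C$-Lipschitz. With $Z=\{\omega=0\}$, its critical set is $(\{0\}\times Z)\cup(\{(2,0)\}\times\mathbb R^2)$, and it is constant on each of these two pieces. The distance from any point to the critical set is at most $33\|\nabla\phi\|$.*

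**The constraint.** Take $g(y)=|y|+y^2/2$ and the constraint $\sqrt{\sigma_A}\,x_5-y=0$, with $\sigma_A$ large enough for (5).

**The components.** Let $h_\pm(u)=\int_0^{u_1\pm u_2}\min\{r_+,1\}\,dr$. Both gradients are bounded and $2$-Lipschitz. Each $f_i-f$ is either zero or one of the four *exceptional* functions $\pm\Lambda h_+$, $\pm\Lambda h_-$. For a parameter $\kappa\in(0,1]$, we use two families.

- **Family I.** Each exceptional function occurs $\lfloor N/4\rfloor$ times, and $\eta\Lambda=\frac\kappa2\sqrt{M/q}$. We require $\kappa\sqrt{Mq}\ge128$ and put $\pi=\exp(-2^{14}/\kappa^2)$.
- **Family II.** Each occurs once, $\eta\Lambda=480M$ and $N=\lceil16\cdot480^2qM/\kappa^2\rceil$. We put $\pi=\kappa^2$.

In both families the components average to $f$. Moreover $G_i=\eta\nabla_u(f_i-f)$ satisfies
$$
\mathbb E_i\|G_i(u)-G_i(u')\|^2\le\frac{M\kappa^2}q\|u-u'\|^2.\tag{8}
$$
In Family I this holds for each $i$ separately.

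### C. The Reset Mechanism

If $x_5=y=\lambda=0$ initially, these variables stay zero, and (4) moves $(u,z)$ by $-\eta v^k$. Only the $u$-part of $e^k$ is nonzero.

Consider the cusp $\mathcal C=\{z:z_1>0,\ z_1^{2\delta}\le\frac12,\ |z_2|\le z_1^{1+\delta}\}$. On it, $\omega^2=z_1^{2+2\delta}+z_2^2$. As long as $\|u^k\|\le\frac12$ and $z^k\in\mathcal C$, the iteration is
$$
u^{k+1}=u^k+\tfrac1q\Theta(u^k,\omega_k)-\eta e^k,\qquad\Theta(u,\omega)=\big(\tfrac18\max\{|u_1|,\omega\},\,-u_2\big),\tag{9}
$$
$$
z^{k+1}=z^k-\tfrac{\mu_k}q\big((1+\delta)(z_1^k)^{1+2\delta},\ z_2^k\big).\tag{10}
$$
Here $\omega_k=\omega(z^k)$ and $\mu_k=\frac98-\frac18\operatorname{clip}(u_1^k/\omega_k)\in[1,\frac54]$, where clip is the projection onto $[-1,1]$.

The *model process* uses (9) and (10) for all $u$, with $h_\pm$ replaced by $\frac12(u_1\pm u_2)_+^2$. This replacement preserves (8). We show in Section VII-G that $z^k$ stays in $\mathcal C$. Hence the model agrees with the method until $\|u^k\|$ first exceeds $\frac12$.

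Let $\mathcal K=\{u:u_1<-|u_2|\}$.

**Lemma 4.** *There are absolute constants $n_0\in\mathbb N$, $\varepsilon_0\in(0,1)$ and $C_2\ge2$ with the following property. Let $\kappa\le\varepsilon_0$ and $q\ge1/\varepsilon_0$. Run the model recursion (9) for $n_0$ epochs from a checkpoint state $u$, with any adapted sequence $0\le\omega_k\le\omega$. Let $u^+$ be the final state.*

*(i) Throughout these epochs, $\mathbb E\|u^k\|\le C_2(\|u\|+\omega)$.*

*(ii) If $u\in\mathcal K$ and $\omega\le\varepsilon_0\|u\|$, then surely $u^+\in\mathcal K$ and $\|u^+\|\le e^{-1/8}\|u\|$.*

*(iii) If $u\ne0$ and $\omega\le\varepsilon_0\|u\|$, then $\mathbb P(u^+\in\mathcal K)\ge\varepsilon_0\pi$.*

## VI. Conclusion

Under the Luo–Tseng conditions, variance reduction removes the noise floor of stochastic ADMM but does not restore the linear rate, unless $q\eta L$ is below an absolute constant. In the regime of Corollary 1, the worst-case almost sure rate is polynomial and the batch size sets its exponent.

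Three questions remain open. For $\alpha<1$, our two bounds differ in their dependence on $q$. Our components have Lipschitz gradients but are not twice differentiable, and smoother problems may behave better. Finally, we have not treated momentum or the checkpoint-free inner solver of [1].

## VII. Supplementary

Each iterate takes finitely many values, so all finite-time expectations below are finite.

### A. Proof of Lemma 1

We follow [1, 2], keeping the error $e^k$ pathwise. The $y$-step lowers $\mathcal L_\beta$ by at least $\frac\rho2\|d_y^k\|^2$. Optimality in the $x$-step gives
$$
v^k+d_x^k/\eta=A^\top\lambda^k+\tfrac1sA^\top d_\lambda^k .\tag{11}
$$
The penalty term is convex in $x$, and $\nabla f$ is $L$-Lipschitz with $L\le1/\eta$. So the $x$-step changes $\mathcal L_\beta$ by at most
$$
-\langle e^k,d_x^k\rangle-\tfrac1{2\eta}\|d_x^k\|^2\le\eta\|e^k\|^2-\tfrac1{4\eta}\|d_x^k\|^2 .
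$$
Since $d_\lambda^k\in\operatorname{Range}(A)$, the dual step adds
$$
\frac{\|d_\lambda^k\|^2}{s\beta}\le\frac{2\|A^\top d_\lambda^k\|^2}{s\beta\sigma_A}-\frac{\|d_\lambda^k\|^2}{s\beta}.
$$

By (11), $A^\top d_\lambda^k=(1-s)A^\top d_\lambda^{k-1}+s\Delta^k$, where $\Delta^k=v^k-v^{k-1}+(d_x^k-d_x^{k-1})/\eta$. Convexity of $\|\cdot\|^2$, with weights $|1-s|$ and $1-|1-s|$, gives
$$
\|A^\top d_\lambda^k\|^2\le\psi_1\|\Delta^k\|^2+\psi_2\big(\|A^\top d_\lambda^{k-1}\|^2-\|A^\top d_\lambda^k\|^2\big).
$$
Also $\|\Delta^k\|\le\frac2\eta\|d_x^{k-1}\|+\frac1\eta\|d_x^k\|+\|e^k\|+\|e^{k-1}\|$. Hence (5) implies
$$
\frac{2\psi_1\|\Delta^k\|^2}{s\beta\sigma_A}\le\frac{\|d_x^{k-1}\|^2}{10\eta}+\frac{\|d_x^k\|^2}{40\eta}+\frac\eta{40}\big(\|e^k\|^2+\|e^{k-1}\|^2\big).
$$
Add these estimates and use $\frac14-\frac1{10}-\frac1{40}=\frac18$. ∎

### B. Proof of Lemma 2

Let $\mathcal T=[t_1,t_2)$, $X=\sum_{t\in\mathcal T}\mathbf m_t$ and $\Sigma=\sum_{i=0}^{q-1}\alpha^i$. Then $\|\mathbf m_t\|^2\le\Sigma\|m_t\|^2$, $\Sigma\le q$ and $(1-\alpha)\Sigma\le1$. For $t$ not a checkpoint, put
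$$
Q_t=\frac{\Sigma L^2}M\big(\alpha^2\|d_x^{t-1}\|^2+(1-\alpha)^2\|x^t-\tilde x^t\|^2\big),
$$
and put $Q_t=0$ at checkpoints. Independence of the samples gives $\mathbb E[\|\mathbf m_t\|^2\mid\mathcal F_t]\le Q_t$. By the Cauchy–Schwarz inequality within each epoch,
$$
\sum_{t\in\mathcal T}Q_t\le\frac{L^2(q+(1-\alpha)q^2)}M\sum_{k_0\le i<\max\mathcal T}\|d_x^i\|^2\le\frac{8\bar\nu}\eta\sum_{k_0\le i<\max\mathcal T}S_i .
$$
The $\mathbf m_t$ are martingale differences in $\ell_2$. Taking $\mathcal T$ to be an epoch proves (i).

In (ii), condition on $\mathcal F_{t_1}$. We get $\mathbb E\|X\|^2\le8\bar\nu r/\eta$. Failure means $\|X\|^2>r/(256\eta)$, which has probability at most $2^{11}\bar\nu$ by Markov's inequality.

For individually smooth components, reveal the samples one at a time. The increments of $X$ then have predictable bounds $b_j$ with
$$
\sum_jb_j^2\le4\sum_{t\in\mathcal T}Q_t\le B_*^2:=32\bar\nu r/\eta .
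$$
We use a standard argument, as in [17]. Let $d$ have mean zero and $\|d\|\le b_j$. For a fixed vector $X'$ we have $\|X'+d\|^2\le\|X'\|^2+2\langle X',d\rangle+b_j^2$. For $l>0$ the function $t\mapsto\cosh(l\sqrt t)$ is increasing and convex, and $|\langle X',d\rangle|\le\|X'\|b_j$. Therefore
$$
\mathbb E\cosh(l\|X'+d\|)\le\cosh(l\|X'\|)\cosh(lb_j).
$$
The resulting supermartingale gives $\mathbb E\cosh(l\|X\|)\le e^{l^2B_*^2/2}$. Hence $\mathbb P(\|X\|>t)\le2e^{-t^2/(2B_*^2)}$. Taking $t^2=r/(256\eta)$ gives (6). ∎

### C. Proof of Theorem 1

**Step 1: the local regime.** Sum Lemma 1 over all epochs after the first. Lemma 2(i), $\bar\nu\le\frac1{32}$ and Assumption 1(c) give $\sum_k\mathbb E(S_k+\mathcal E_k)<\infty$. Thus $\sum_k(S_k+\mathcal E_k)<\infty$ almost surely.

By (11) and optimality in the $y$-step, $\partial\mathcal L_\beta(w^{k+1})$ contains
$$
\Big(\nabla f(x^{k+1})-v^k-\tfrac1\eta d_x^k-A^\top d_\lambda^k,\ \ \beta B^\top Ad_x^k-B^\top d_\lambda^k-\rho d_y^k,\ \ \tfrac1{s\beta}d_\lambda^k\Big).
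$$
So $R_{k+1}=\mathcal O(S_k+\mathcal E_k)$, and $\sum_kR_k<\infty$. Lemma 1 also gives $\sup_k\mathcal L_\beta(w^k)<\infty$.

Let $\bar w^k$ be a nearest point to $w^k$ in the closed set $\Omega^*$. Assumption 2(a) gives $\|w^k-\bar w^k\|^2=\mathcal O(R_k)$ for large $k$. Hence $\|\bar w^{k+1}-\bar w^k\|\to0$, and by Assumption 2(b), $\mathcal L_\beta(\bar w^k)$ eventually equals a constant $\bar F$.

The function $\mathcal L_\beta-g$ has a Lipschitz gradient. Apply Assumption 2(c) at $\bar w^k$ with the zero subgradient of $\mathcal L_\beta$, and at $w^k$ with a subgradient of least norm. This gives $|\mathcal L_\beta(w^k)-\bar F|=\mathcal O(R_k)$.

Put $Y_k=\mathcal P_k-\bar F$. We have shown that almost surely there is a finite random $C_1$ with
$$
\max\{R_{k+1},|Y_{k+1}|\}\le C_1(S_k+\mathcal E_k)\quad\text{for all large }k.\tag{12}
$$
If $p>\frac12$, part (i) already follows from $\sum R_k<\infty$. So assume $p\le\frac12$.

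**Step 2: tests on a window.** Fix a positive multiple $T$ of $q$, an integer $n\ge1$ and a checkpoint $k_0$. The *window* is $[k_0,k_0+2nT)$. Put
$$
k_i=k_0+iT,\qquad r_i=2^{1-i},\qquad D_t^i=\sum_{k_i\le j<t}S_j .
$$
Run phases $i=0,\dots,n-1$ as follows.

- Phase $i$ tests the interval $\{t\in[k_i,k_{i+1}):D_t^i\le r_i\}$ at level $r_i$.
- If $D^i_{k_{i+1}}\le r_i$, go to the next phase.
- Otherwise the phase *overflows*, and no further phase is run. Instead, for $j=1,\dots,n$, test the interval $\{t\in[k_i,k_0+2nT):4^{j-1}r_i<D_t^i\le4^jr_i\}$ at level $4^jr_i$.

Each $D_t^i$ is nondecreasing in $t$ and $\mathcal F_t$-measurable. So the tested intervals are consecutive, their endpoints are stopping times, and an overflow is known when the first test of its phase ends. There are at most $2n$ tests. By Lemma 2(ii), given $\mathcal F_{k_0}$, they all pass with probability at least $(1-p)^{2n}\ge e^{-4pn}$. We then call the window *good*.

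**Step 3: a late good window contains a small residual.** Suppose that the window is good and $T\ge9C_1$. Suppose also that $k_0$ is so large that (12) holds from $k_0$ on, $Y_{k_0}\le1$ and $\sum_{k\ge k_0}S_k\le1$. We show by induction that $Y_{k_i}\le r_i/2$ and that no phase overflows. The inequality holds for $i=0$.

Assume $Y_{k_i}\le r_i/2$, and suppose that phase $i$ overflows. For $k\in[k_{i+1},k_0+2nT]$ we have $r_i<D_k^i\le1\le4^nr_i$. Choose $j$ with $4^{j-1}r_i<D_k^i\le4^jr_i$. Since $k_i$ is a checkpoint, the errors $e^t$ with $k_i\le t<k$ come only from the tests at levels $r_i,\dots,4^jr_i$. The triangle inequality in $\ell_2$ gives
$$
\sum_{k_i\le t<k}\mathcal E_t\le\frac{r_i}{128}(1+2+\dots+2^j)^2\le\frac{D_k^i}8 .
$$
By Lemma 1, $Y_k\le\frac{r_i}2-\frac78D_k^i\le-\frac38D_k^i$. If also $k+T\le k_0+2nT$, then (12) gives
$$
\tfrac98D^i_{k+T}\ge\sum_{t=k}^{k+T-1}(S_t+\mathcal E_t)\ge\frac{3T}{8C_1}D_k^i\ge\tfrac{27}8D_k^i .
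$$
So $D^i$ triples every $T$ steps. After $n$ triplings it exceeds $3^nr_i>1$, a contradiction.

Thus phase $i$ does not overflow. Over this phase, $\sum S_k\le r_i$ and $\sum\mathcal E_k\le r_i/128$. By averaging and (12), some $k$ in the phase has $\max\{R_{k+1},|Y_{k+1}|\}\le r_i/8$. Lemma 1 then gives
$$
Y_{k_{i+1}}\le r_i/8+r_i/128\le r_{i+1}/2 .
$$
This completes the induction. The last phase contains a residual of at most $r_{n-1}/8=2^{-n-1}$.

**Step 4: good windows occur.** Take $n=\lfloor\ln K/(8p)\rfloor$. Each window is good with conditional probability at least $K^{-1/2}$. For fixed $T$ and large $K$, the interval $[K/2,K]$ contains at least $K^{3/4}$ disjoint windows. The probability that none is good is at most $\exp(-K^{1/4})$.

By the Borel–Cantelli lemma, almost surely a good window exists for all large $K$. This holds simultaneously for the countably many values of $T$, and so for one with $T\ge9C_1$. Step 3 gives
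$$
\min_{k\le K}R_k\le2^{-n-1}\le K^{-\ln2/(8p)}\le K^{-1/(12p)}.
$$

**Step 5: part (ii).** Induction in (2) gives $\|e^k\|\le2L\sum_i\|d_x^i\|$, where the sum runs over the earlier iterations of the epoch. Over an epoch we therefore have
$$
\sum\mathcal E_k\le64(q\eta L)^2\sum S_k\le\tfrac12\sum S_k .
$$
By Lemma 1, $\sum(S_k+\mathcal E_k)\le3(Y_{jq}-Y_{(j+1)q})$ over epoch $j$. So $Y_{jq}$ decreases to $0$, and (12) gives $Y_{(j+1)q}\le3C_1(Y_{jq}-Y_{(j+1)q})$ for large $j$. Hence $Y_{jq}$, and with it $R_k$, decays geometrically. ∎

### D. Proof of Lemma 3

The integrand in $H$ equals $\max\{|r|,\omega\}$ for $r\le1$ and $2-r$ for $r\ge1$. Call it $\Pi(r,\omega)$. It follows that $\phi\ge0$. Since $\delta$ is rational, $\phi$ is semialgebraic. On $\mathbb R\times[0,\frac12]$,
$$
H_t=-\tfrac18\Pi(t,\omega)+\tfrac12\theta'(t)\omega^2,\qquad H_\omega=\tfrac18\big(\omega-\max\{-\omega,\min\{t,\omega\}\}\big)+\theta(t)\omega .
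$$
Both derivatives are Lipschitz, and $0\le H_\omega\le\frac54\omega$.

Uniformly in $\delta$, we have $|\varrho'|\le2$ and $\varrho|\varrho''|\le C$ almost everywhere. The function $\chi$ has a Lipschitz derivative on $(-3,3)$. So on the open set $\{\omega>0\}=\{|z_2|<3\varrho(z_1)\}$, the gradient $\nabla\omega$ is locally Lipschitz, with $\|\nabla\omega\|\le C$ and $\omega\|\nabla^2\omega\|\le C$ almost everywhere.

Thus $\omega$ is $C$-Lipschitz, and $\nabla_z\phi=H_\omega\nabla\omega$ has a derivative bounded by $C$ on that set. It tends to zero at the boundary. On $Z$ we have $\nabla_z\phi=0$, because $|H(t,\omega)-H(t,0)|\le\omega^2$. Hence $\nabla\phi$ is globally $C$-Lipschitz.

The two terms of $H_t$ never have opposite signs, so $|H_t|\ge|\Pi|/8$. Together with the formulas above, this identifies the critical set. The two critical values are $\frac18$ and $0$.

Since $\chi(t)\ge(3-|t|)_+/3$, we have $\operatorname{dist}(z,Z)\le3\omega(z)$. For $u_1\le1$, the distance to the critical set is therefore at most $|u_1|+|u_2|+3\omega\le33\|\nabla\phi\|$. For $u_1\ge1$, it is at most $|u_1-2|+|u_2|\le9\|\nabla\phi\|$. ∎

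### E. One Epoch of the Model

In this subsection and the next, $h_\pm=\frac12(u_1\pm u_2)_+^2$ and $h_0=0$. For $\star\in\{0,+,-\}$, let $\Phi_\star$ be the time-one map of
$$
\dot u=\Theta(u,0)+16\big(\nabla h_\star(u)-\nabla h_\star(u(0))\big).\tag{13}
$$
These maps are Lipschitz and positively homogeneous. Explicitly, $\Phi_0(u)=(e^{\operatorname{sign}(u_1)/8}u_1,\ e^{-1}u_2)$.

**Lemma 5.** *Run one epoch of (9) from $u^0$, with adapted $0\le\omega_t\le\omega$. Suppose the indices are drawn independently from a law that satisfies (8) and $\mathbb E_iG_i=-\frac{16}q\nabla h_\star$. If $\kappa$ is below an absolute constant, then*
$$
\max_{t\le q}\|u^t\|_{L^2}\le C(\|u^0\|+\omega),\qquad\|u^q-\Phi_\star(u^0)\|_{L^2}\le C\big((\kappa+\tfrac1q)\|u^0\|+\omega\big).
$$

*Proof.* Put $\hat e^t=\eta e^t+\frac{16}q(\nabla h_\star(u^t)-\nabla h_\star(u^0))$. By (2), $\hat e^0=0$ and $\hat e^t=\alpha\hat e^{t-1}+\hat m_t$, where the $\hat m_t$ are martingale differences. Recursion (9) is the Euler scheme for (13) with step $1/q$, perturbed at step $t$ by $-\hat e^t$ and by a vector of norm at most $\omega/q$.

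Let $U_0=\max_t\|u^t\|_{L^2}$, $U_1=\max_t\|u^{t+1}-u^t\|_{L^2}$ and $\Sigma=\sum_{i=0}^{q-1}\alpha^i$. By (8) and $1-\alpha\le1/\Sigma$,
$$
\|\hat m_t\|_{L^2}\le\kappa q^{-1/2}(U_1+2U_0/\Sigma).
$$
Orthogonality of the $\hat m_t$ gives
$$
\|\hat e^t\|_{L^2}\le\kappa(U_1+2U_0/\Sigma),\qquad\Big\|\sum_{i\le t}\hat e^i\Big\|_{L^2}\le\kappa(\Sigma U_1+2U_0).
$$
The first bound implies $U_1\le\frac Cq(U_0+\omega)+\kappa(U_1+2U_0/\Sigma)$. For $\kappa\le\frac12$, and since $\Sigma\le q$, this gives $\Sigma U_1\le C(U_0+\omega)$. The second bound is then at most $C\kappa(U_0+\omega)$.

Let $\bar u^t$ be the unperturbed Euler iterates. The discrete Gronwall inequality in $L^2$ gives
$$
\|u^t-\bar u^t\|_{L^2}\le C(\kappa U_0+\omega).
$$
The standard Euler estimates give $\|\bar u^t\|\le C\|u^0\|$ and $\|\bar u^q-\Phi_\star(u^0)\|\le C\|u^0\|/q$. For small $\kappa$ we can absorb the term $C\kappa U_0$, and both claims follow. ∎

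**Lemma 6.** *The points $\Phi_+(0,1)$, $\Phi_-(0,-1)$ and $\Phi_+^2(1,0)$ have negative first coordinates.*

*Proof.* First start (13), with $\star=+$, at $(a_0,1)$, where $0\le a_0\le2$. Put $\varsigma=u_1+u_2$. Then $\varsigma(0)\ge1$ and $\dot\varsigma(0)<0$.

As long as $\varsigma\le\varsigma(0)$, the second term in (13) is nonpositive in each coordinate. So $u_1\le a_0e^{t/8}$ and $u_2\le e^{-t}$, and for $t\le1$,
$$
\varsigma(0)-\varsigma(t)\ge1-e^{-t}-2(e^{t/8}-1)\ge t/3 .
$$
By continuity this holds on all of $[0,1]$. Hence $\dot u_1\le|u_1|/8-16t/3$.

If $u_1$ stayed nonnegative, we would get $u_1(1)\le2e^{1/8}-\frac83<0$, a contradiction. Once $u_1$ is negative it stays negative. So $\Phi_+(a_0,1)$ has a negative first coordinate. This proves the first claim, and reflection gives the second.

Now start at $(1,0)$ and put $d=u_1-1$. The linear system
$$
\dot d=\tfrac18(1+d)+16(d+u_2),\qquad\dot u_2=16d+15u_2
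$$
keeps $d,u_2\ge0$, so its solution solves (13). It gives $d(t)\ge(e^{16t}-1)/128$, whence $\int_0^1d>1$. It also gives $\frac{\rm d}{{\rm d}t}(2u_2-u_1)\ge15d-\frac18$. Thus $0<u_1(1)<2u_2(1)$. The first part of the proof and homogeneity give the third claim. ∎

### F. Proof of Lemma 4

Once $n_0$ is fixed, part (i) follows by iterating Lemma 5 with $\star=0$.

On $\mathcal K$, both $\nabla h_\pm$ vanish. So an epoch that starts in $\mathcal K$ has no noise as long as $|u_1|\ge\omega$. Each step then multiplies $u_1$ by $1-\frac1{8q}$ and $u_2$ by $1-\frac1q$, which preserves $\mathcal K$. Over an epoch, $|u_1|$ is multiplied by at least $\frac78$, and $\|u\|$ by at most $e^{-1/8}$. This proves (ii) once $\varepsilon_0$ is small in terms of $n_0$.

For (iii), let $X,X'\subset\mathbb R^2$ be compact. Say that there is a *link of weight $\pi'$* from $X$ to $X'$ if the following holds. For every $\varepsilon'>0$ there is $\varepsilon>0$, depending only on $X$, $X'$ and $\varepsilon'$, such that
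$$
\max\{\operatorname{dist}(u^0,X),\,\omega,\,\kappa,\,1/q\}\le\varepsilon\quad\Longrightarrow\quad\mathbb P\big(\operatorname{dist}(u^q,X')\le\varepsilon'\big)\ge\varepsilon\pi' .
$$
The weight may depend on $\kappa$. Recursion (9) is homogeneous in $(u,\omega)$, so links can be rescaled. Lemma 5 and Chebyshev's inequality give a link of weight $1$ from any $X$ to $\Phi_0(X)$.

**Step 1: links in Family I.** Each exceptional function has probability $\varpi=\lfloor N/4\rfloor/N\ge\frac18$. Put
$$
\vartheta=\frac{16}{\varpi\kappa\sqrt{Mq}}\le1 .
$$
Define a tilted law $\tilde{\mathbb P}$ by giving $-\Lambda h_+$ probability $\varpi(1+\vartheta)$ and $+\Lambda h_+$ probability $\varpi(1-\vartheta)$. Under this law $\mathbb E_iG_i=-\frac{16}q\nabla h_+$, and (8) still holds. By Lemma 5, for small $\varepsilon$ the event $E=\{\operatorname{dist}(u^q,\Phi_+(X))\le\varepsilon'\}$ has $\tilde{\mathbb P}(E)\ge\frac12$.

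An epoch uses fewer than $2Mq$ samples, so
$$
\mathbb E\big({\rm d}\tilde{\mathbb P}/{\rm d}\mathbb P\big)^2\le(1+2\varpi\vartheta^2)^{2Mq}\le\exp(2^{13}/\kappa^2)=\pi^{-1/2}.
$$
The Cauchy–Schwarz inequality gives $\mathbb P(E)\ge\sqrt\pi/4$. Hence there is a link of weight $\sqrt\pi$ from $X$ to $\Phi_+(X)$, and likewise to $\Phi_-(X)$.

**Step 2: links in Family II.** Let $u^0$ be within $\frac1{100}$ of $(1,0)$ or of $(0,1)$. Let $\omega\le\frac1{100}$ and $q\ge20$, and put $\varsigma_i=u_1^i+u_2^i$.

Consider the noise-free path for $i\le q/2$. In the first case, $u_1^i\ge0.99$ and $|u_2^i|\le0.01$. In the second, $u_2^i\ge0.49$ and $|u_1^i|\le0.02$. In both cases $\varsigma_i>0$, the increments of $\varsigma$ have a constant sign, and
$$
\frac1{10q}\le|\varsigma_{i+1}-\varsigma_i|\le\frac2q .
$$

Consider the event that the epoch contains exactly one exceptional sample, with these properties:

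- It is drawn at some iteration $t\in[q/4,q/2]$.
- It belongs to $I_t$ if $\alpha\ge1-1/q$, and to $J_t$ otherwise.
- It is $\pm\Lambda h_+$, with the sign of the increments of $\varsigma$.

This event has probability at least $\frac{qM}{5N}(1-\frac4N)^{2qM}\ge c\kappa^2$.

On this event, $\eta e^i=\alpha^{i-t}\iota\,(1,1)$ for $t\le i<q$, with some $\iota>0$. Let $W=\iota\sum_{j=0}^{q-t-1}\alpha^j$ be the total displacement in each coordinate.

- If $\alpha\ge1-1/q$, then $\iota=480\alpha|\varsigma_t-\varsigma_{t-1}|$ and $\alpha^q\ge\frac14$. So $W\ge6$.
- Otherwise $\iota=480(1-\alpha)|\varsigma_t-\varsigma_0|$. So $W=480|\varsigma_t-\varsigma_0|(1-\alpha^{q-t})\ge12(1-e^{-1/2})>4$.

In both cases $W\le960$. Let $U=\max\{\omega,\max_{i\le q}|u_1^i|\}$. By (9), $U\le2+U/8+W$. Therefore
$$
u_1^q\le2+\frac U8-W\le\frac{16-6W}7\le-1,\qquad\|u^q\|\le2100 .
$$
Reflection covers starting points near $(0,-1)$. So every point at distance less than $\frac1{100}$ from $(1,0)$ or $(0,\pm1)$ has a link of weight $\pi$ to a fixed compact subset of $\{u_1<0\}$.

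**Step 3: compactness.** We claim that every unit vector $\bar u$ has a finite chain of links to a compact subset of $\mathcal K$, with product of weights at least $\pi$.

- A power of $\Phi_0$ maps any compact subset of $\{u_1<0\}$ into $\mathcal K$. This covers $\bar u_1<0$.
- If $\bar u=(0,\pm1)$, one link leads to such a subset. This follows from Step 1 and Lemma 6, or from Step 2.
- If $\bar u_1>0$, the direction of $\Phi_0^j(\bar u)$ tends to $(1,0)$. For large $j$, two further links in Family I lead to such a subset, by Lemma 6 and continuity. In Family II one link suffices.

Choose the tolerances backwards along the chain. This gives $\varepsilon(\bar u)>0$ with the following property. If $\|u-\bar u\|$, $\omega$, $\kappa$ and $1/q$ are all at most $\varepsilon(\bar u)$, then with probability at least $\varepsilon(\bar u)\pi$ the process ends the chain in a compact subset of the open cone $\mathcal K$. This subset and the length of the chain depend only on $\bar u$ and the family.

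Cover the unit circle by finitely many of these neighborhoods, and let $n_0$ be the greatest chain length over both families. If $\varepsilon_0$ is small enough, a process that finishes its chain early stays in $\mathcal K$ until epoch $n_0$, by the argument for (ii). Homogeneity now gives (iii). ∎

### G. Proof of Theorem 2

**Step 1: the parameters.** Use Family I in case (I) and Family II in case (II). Set
$$
\kappa=\min\{\varepsilon_0,\tfrac12\sqrt\nu\},\qquad a=\frac{\varepsilon_0\pi}{8\ln(2C_2)}\le\frac18 .
$$
Choose a rational $\delta\in[a/8,a/4]$, and put $\gamma=1+1/\delta$. Then $\gamma\le C/\pi$. Since $1/\kappa^2\le C(1+1/\nu)$, the stated bounds on $\gamma$ and $N$ follow.

We have $q\ge q\eta L\ge C_0$ and $\kappa\sqrt{Mq}=\min\{\varepsilon_0\sqrt{Mq},\,q\eta L/2\}$. So a large absolute $C_0$ ensures $q\ge1/\varepsilon_0$ and $\kappa\sqrt{Mq}\ge128$. By Lemma 3, it also makes $\nabla f$ Lipschitz with constant $L/2$.

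By (8), the functions $f_i-f$ are smooth with constant $\kappa L/\sqrt\nu\le L/2$. This holds individually in Family I and in mean square in Family II. Hence the components have the required smoothness. The gradients of $f_i-f$ are bounded, and so is the variance.

**Step 2: the assumptions.** The augmented Lagrangian is $f(u,z)$ plus a function of $(x_5,y,\lambda)$. Let $r=\sqrt{\sigma_A}x_5-y$. The subgradients of the second function have components
$$
\sqrt{\sigma_A}(\beta r-\lambda),\qquad\partial g(y)+\lambda-\beta r,\qquad-r .
$$
Since $\operatorname{dist}(0,\partial g(y))\ge|y|$, the norm of any such subgradient bounds $|r|$, $|\lambda|$, $|y|$ and $|x_5|$, up to a factor depending on $\beta$ and $\sigma_A$. With Lemma 3, this gives a global error bound.

The two stationary values are attained on sets at distance $2$ from each other, and $g$ is convex. So Assumption 2 holds. When $x_5^0=y^0=\lambda^0=0$, we have $\mathcal L_\beta(w^k)=f(x^k)\ge0$ and $R_k=\|\nabla f(x^k)\|^2$. So Assumption 1 holds too.

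**Step 3: the push decays polynomially.** Run the model process from $z^0\in\mathcal C$, and put $\zeta_k=(z_1^k)^{2\delta}$. If $z^k\in\mathcal C$, then (10) gives
$$
z_1^{k+1}=(1-\xi_k)z_1^k,\qquad z_2^{k+1}=(1-\mu_k/q)z_2^k,\qquad\xi_k=\frac{\mu_k(1+\delta)\zeta_k}q\le\frac12 .
$$
Bernoulli's inequality and $(1+\delta)^2\zeta_k\le1$ give $(1-\xi_k)^{1+\delta}\ge1-\mu_k/q$. Hence $z^{k+1}\in\mathcal C$ and $\omega_{k+1}\le\omega_k$.

For $0\le\xi\le\frac12$ we have $1+2\delta\xi\le(1-\xi)^{-2\delta}\le1+4\delta\xi$. Therefore
$$
\frac{2\delta}q\le\frac1{\zeta_{k+1}}-\frac1{\zeta_k}\le\frac1q .
$$
Also $\zeta_k^\gamma\le\omega_k^2\le2\zeta_k^\gamma$ and $a\gamma\ge4$. So on every path of the model,
$$
\omega_k^2\ge\tfrac12\omega_0^2(1+k/q)^{-\gamma},\qquad\omega_k^a\le2\big(\zeta_0^{-1}+2\delta k/q\big)^{-2}.\tag{14}
$$

**Step 4: a fractional moment contracts.** Define
$$
V(u)=\|u\|^a\big(1-\tfrac12\mathbf 1_{\mathcal K}(u)\big).
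$$
Consider a block of $n_0$ epochs that starts from $(u,\omega)$ and ends at $u^+$, and condition on its start. There are three cases.

- If $\omega\le\varepsilon_0\|u\|$ and $u\in\mathcal K$, Lemma 4(ii) gives $V(u^+)\le e^{-a/8}V(u)$.
- If $\omega\le\varepsilon_0\|u\|$ and $u\notin\mathcal K$, Hölder's inequality and Lemma 4(i), (iii) give
$$
\mathbb EV(u^+)\le(\mathbb E\|u^+\|)^a\Big(1-\frac{\varepsilon_0\pi}2\Big)^{1-a}\le(2C_2)^ae^{-\varepsilon_0\pi/4}\|u\|^a=e^{-\varepsilon_0\pi/8}V(u).
$$
- If $\omega>\varepsilon_0\|u\|$, Lemma 4(i) gives $\mathbb EV(u^+)\le C\omega^a$.

Since $a\le\varepsilon_0\pi$, in all cases
$$
\mathbb EV(u^+)\le e^{-a/8}V(u)+C\omega^a .
$$
Sum this over the blocks. Use Lemma 4(i) and Jensen's inequality for the iterates inside each block, and then use (14). We obtain
$$
\sum_{k\ge0}\mathbb E\|u^k\|^a\le C'\Big(\|u^0\|^a+\sum_{k\ge0}\big(\zeta_0^{-1}+2\delta k/q\big)^{-2}\Big),\tag{15}
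$$
where $C'$ depends on $a$ and $q$ but not on the starting point.

**Step 5: conclusion.** Let
$$
\mathcal O=\big\{(u,z,0):\ 0<z_1<\bar z,\ \ |z_2|<z_1^{1+\delta},\ \ \|u\|<z_1^{1+\delta}\big\}.
$$
The right side of (15) tends to zero uniformly on $\mathcal O$ as $\bar z\to0$. By Markov's inequality and a union bound, we can choose $\bar z$ so that $\sup_k\|u^k\|\le\frac12$ with probability at least $1-\epsilon$. On this event the method coincides with the model forever.

By (14) and (15), $(u^k,z^k)\to0$ almost surely on this event. The origin is stationary. It is not a local minimizer, because $\phi((t,0),0)=\frac18-\frac{t^2}{16}$ for $t\in[0,1]$.

Finally, on the same event,
$$
R_k\ge|\partial_{u_1}f(x^k)|^2\ge\frac{\omega_k^2}{64q^2\eta^2},
$$
while $\|u^0\|\le\omega_0$ gives $R_0\le C\omega_0^2/(q\eta)^2$. The first inequality in (14) now yields (7). ∎
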